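# The interaction range of finite-state reciprocal chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reciprocal chain $X_0,\dots,X_n$ with a positive density factorizes over the edges of the cycle obtained by joining $n$ to $0$. We ask what remains of this when zeros are allowed and the factors may depend on longer arcs of the cycle. Let $N=n+1\ge4$, and consider chains with at most $q$ states. For $q\ge4$, we show that all such chains factorize over a given family of arcs if and only if two of the arcs already cover every edge. The least arc length that always suffices is therefore $\lceil N/2\rceil$. For $q=2$ it is $\lfloor N/3\rfloor+1$. For $q=3$ we obtain only bounds: the length exceeds $2N/5$ and is at most $cN+1$, for an absolute constant $c<1/2$. The least arc length that always suffices to describe the support is $\lfloor (q-1)N/(2q-1)\rfloor+1$, for every $q\ge2$.

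*Keywords:* Conditional independence; Factorization; Hammersley–Clifford theorem; Interaction range; Reciprocal chain.

*2020 Mathematics Subject Classification:* Primary 60G60; Secondary 60J10, 62H22.

## 1. Introduction

This paper is about reciprocal chains whose distributions have zeros. Such a chain need not be given by nearest-neighbour interactions, and our aim is to find out how long the interactions have to be. The answer depends on the number of states, and with four states it is already as large as it can be. We begin with some background.

A random sequence $X=\{X_t;\ t=0,\dots,n\}$ is a *reciprocal chain* if
$$X_k\perp\{X_0,\dots,X_{j-1},X_{l+1},\dots,X_n\}\mid\{X_j,X_l\}\qquad\forall\,0\le j<k<l\le n;\tag{1.1}$$
see Jamison [8] and Levy et al. [11]. Erhardsson [5] placed these chains within a theory of reciprocal random fields on graphs. By his Theorem 5.2, a reciprocal chain with $n\ge3$ and a positive density $f$ has the factorizing reciprocal property,
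$$f(x)=\phi_n(x_0,x_n)\prod_{i=0}^{n-1}\phi_i(x_i,x_{i+1}).\tag{1.2}$$
He also observed, using the example of Moussouris [12], that positivity cannot be dropped.

Zeros have been studied extensively for Markov fields. They do no harm on chordal graphs; see Lauritzen [10]. Geiger et al. [7] split factorization into a condition on the support and a system of binomial equations, and discussed Markov distributions on the four-cycle which are not limits of factorizing ones. Gandolfi and Lenarda [6] argued that the constraints should be allowed to live on a larger graph than the interactions. Kahle and Sullivant [9] replaced positivity by a lattice condition on the support. Chandgotia et al. [3] proved that a stationary finite-state Markov field on $\mathbb Z$ is a Markov chain, and gave non-stationary examples which are not Markov chains of any order. Chandgotia and Meyerovitch [4] constructed shift-invariant Markov fields on $\mathbb Z^2$ which are not given by any shift-invariant interaction of finite range.

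We place the $N=n+1$ variables on a cycle, and let each factor in (1.2) depend on an arc of the cycle instead of an edge. Cutting the cycle at two nodes always gives a factorization with two factors, so arcs of length $\lceil N/2\rceil$ suffice. This merely restates the reciprocal property. In the other direction, repeating each of the three variables of [5, Example 5.2] about $N/3$ times shows that arcs of length about $N/3$ can be needed. We know of no earlier result that narrows the gap.

Our main result, Theorem 3.1, is that for four or more states the two-factor formula cannot be improved in any way. If no two arcs of a family cover the cycle, then some four-state reciprocal chain does not factorize over that family. The chain is a change-point model with two change points. It is not a limit of factorizing chains, and the factorization fails even if it is required only on the support.

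For long chains, this cannot be proved by looking at zeros alone, as is done in the examples of [5]. Theorem 4.1 shows that a family of arcs determines the support of every $q$-state reciprocal chain if and only if, among any $2q-1$ edges, a majority lie in one arc of the family. Arcs of length just above $(q-1)N/(2q-1)$ have this property.

We also show that four is the least number of states for which the main result holds. For two states, the majority condition for three edges is necessary and sufficient for factorization. For three states, the majority condition for five edges is necessary, and the one for a fixed, very large number of edges is sufficient. We have not found the exact condition for three states.

Section 2 collects notation and elementary facts. Section 3 treats four or more states, Section 4 treats supports, and Section 5 treats two and three states. In Section 6 the results are specialized to arcs of equal length.

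## 2. Preliminaries

Throughout, $N=n+1\ge4$, and all state spaces are finite.

### 2.1. Arcs and covers

The nodes $0,\dots,n$ are identified with the integers modulo $N$. By *edge $e$* we mean $\langle e,e+1\rangle$. For integers $i,j$, we write $[i,j]$ for the set of nodes $i,\dots,j$, which is empty if $j<i$. If $1\le j-i\le N-2$, this set is an *arc* of *length* $j-i$, and it contains the edges $i,\dots,j-1$.

A *cover* is a family $\mathcal I$ of arcs such that every edge lies in one of them. Only covers are of interest, since the two ends of an uncovered edge could carry dependent variables while all other variables are constant.

**Definition 2.1.** A cover satisfies $M_k$, where $k\ge0$, if for every list of $2k+1$ edges, repetitions allowed, some arc of the cover contains at least $k+1$ entries of the list. It satisfies $M_\infty$ if two of its arcs together contain all edges.

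Every cover satisfies $M_0$. The *reach function* $g:\mathbb Z\to\mathbb Z$ of a cover $\mathcal I$ is
$$g(i)=\max\{v;\ [u,v]\in\mathcal I\text{ for some }u\le i\}.$$
It is nondecreasing, $g(i+N)=g(i)+N$, and $i+1\le g(i)\le i+N-2$. The set $[i,g(i)]$ is contained in an arc of $\mathcal I$. We write $g^m$ for the $m$th iterate, and put $h(i)=g^2(i)-N$. Note that $g$ and $h$ commute. Iteration of such maps, with the same critical fractions $k/(2k+1)$ as below, appears in a topological setting in Adamaszek and Adams [1].

**Lemma 2.1.** *For any cover, the following hold.*

(a) *$M_\infty$ fails if and only if $h(i)<i$ for all $i$.*

(b) *$M_k$ holds if and only if $g^{2k+1}(i)>i+kN$ for all $i$.*

(c) *$M_{k+1}$ implies $M_k$, and $M_\infty$ holds if and only if $M_k$ holds for all $k$.*

(d) *If $k$ is the least integer for which $M_k$ fails, then there are $2k+1$ distinct edges of which no arc of the cover contains more than $k$.*

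*Proof.* (a) If $g^2(i)\ge i+N$, then $[i,g(i)]$ and $[g(i),g^2(i)]$ together contain all edges. Conversely, suppose that $[u,v]$ and another arc of the cover together contain all edges. The second arc then contains $[v,u+N]$, so $g^2(u)\ge g(v)\ge u+N$.

(b) Suppose that $g^{2k+1}(i)\le i+kN$, and put $y_j=g^j(i)$. The sets of integers $\{y_j,\dots,y_{j+1}-1\}$, $0\le j\le2k$, are disjoint, and together they contain at most $k$ representatives of each edge. If an arc of the cover contains the edge $y_j$, then its last edge has a representative in the $j$th set. Hence the arc contains at most $k$ entries of the list $y_0,\dots,y_{2k}$, and $M_k$ fails.

Conversely, take a list violating $M_k$. Order it as $e_0\le\dots\le e_{2k}<e_0+N$, and extend it by $e_{j+2k+1}=e_j+N$. No arc of the cover contains all of $e_j,\dots,e_{j+k}$, so
$$g(e_j)\le e_{j+k}\qquad\forall j.\tag{2.1}$$
Iterating gives $g^{2k+1}(e_0)\le e_{k(2k+1)}=e_0+kN$.

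(c) By the pigeonhole principle, $M_\infty$ implies every $M_k$. If $M_\infty$ fails, then by (a) the integer $g^{2k+1}(i)-kN=h^k(g(i))$ is strictly decreasing in $k$. Both claims now follow from (b).

(d) We have $k\ge1$. Take a violating list as above, and suppose that $e_j=e_{j+1}$ for some $j$. Since $k(2k-1)=(k-1)(2k+1)+1$, (2.1) gives
$$g^{2k-1}(e_j)\le e_{j+1}+(k-1)N=e_j+(k-1)N.$$
Then $M_{k-1}$ fails, contrary to the choice of $k$. $\square$

### 2.2. Reciprocal chains

We denote by $f$ the probability mass function of $X$, and by $S$ its support. For a set of nodes $A$, the corresponding objects for $X_A$ are $f_A$ and $S_A$. The chain has *at most $q$ states* if each $X_t$ takes at most $q$ values. After relabelling, all the variables then take values in one set of size $q$.

By [5, Theorems 3.7 and 5.1], a reciprocal chain has the global Markov property on the cycle. In particular,
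$$X_{[i+1,j-1]}\perp X_{[j+1,i+N-1]}\mid\{X_i,X_j\}\qquad\forall\,i<j<i+N.\tag{2.2}$$
Conversely, (2.2) clearly implies (1.1). We call the two sets of nodes in (2.2) the *sides* of $\{i,j\}$. Any subfamily of the variables, taken in cyclic order, inherits (2.2).

A consequence of (2.2) is that $S$ is closed under *splicing*: if $x,y\in S$ agree at $i$ and at $j$, then the configuration equal to $x$ on $[i,j]$ and to $y$ on $[j,i+N]$ belongs to $S$. This is the topological Markov field property of [3].

Our examples will be built on odd cycles and then stretched. Deleting the $2k+1$ edges of Lemma 2.1(d) splits the cycle into $2k+1$ blocks, and every arc of the cover is contained in the union of $k+1$ consecutive blocks. Let $Y$ be a field indexed by the blocks which satisfies (2.2) on the cycle of length $2k+1$. Its *stretching* $X$ gives each node the value of its block.

The stretching is a reciprocal chain. Indeed, if $i$ and $j$ lie in different blocks, then (2.2) follows from the same property of $Y$. If they lie in the same block, then the variables on one side all equal $X_i$.

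### 2.3. Factorization

**Definition 2.2.** $X$ *factorizes over* a cover $\mathcal I$ if
$$f(x)=\prod_{I\in\mathcal I}\phi_I(x_I)\qquad\forall x\tag{2.3}$$
for some nonnegative functions $\phi_I$. The cover *determines the support* of $X$ if $S=\{x;\ x_I\in S_I\ \forall I\in\mathcal I\}$.

The first part of the next lemma is a form of the criterion in [7].

**Lemma 2.2.** (a) *$X$ factorizes over $\mathcal I$ if and only if $\mathcal I$ determines its support and there are real functions $\psi_I$ such that*
$$\ln f(x)=\sum_{I\in\mathcal I}\psi_I(x_I)\qquad\forall x\in S.\tag{2.4}$$

(b) *If $\mathcal I$ satisfies $M_\infty$, then every reciprocal chain factorizes over $\mathcal I$.*

*Proof.* (a) If (2.3) holds, then $\phi_I>0$ on $S_I$, which gives both conditions. Conversely, take $\phi_I=e^{\psi_I}$ on $S_I$ and $\phi_I=0$ elsewhere.

(b) There are $i<j<i+N$ such that $[i,j]$ and $[j,i+N]$ are contained in arcs of $\mathcal I$. By (2.2), $f=f_{[i,j]}f_{[j,i+N]}/f_{\{i,j\}}$, with the convention $0/0=0$. $\square$

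## 3. Chains with four or more states

A change point at a random time also underlies the non-stationary examples in [3]. We use two change points, together with a three-way interaction between the levels.

**Example 3.1.** Let $k\ge1$ and $0\le\theta<1$. Label the nodes of a cycle of length $2k+1$ by $-k,\dots,k$. Let $U$ and $W$ be uniformly distributed on $\{0,\dots,k-1\}$, and let $\xi=(\xi_1,\xi_2,\xi_3)$ satisfy
$$P(\xi=\varepsilon)=\tfrac18(1+\theta\varepsilon_1\varepsilon_2\varepsilon_3)\qquad\forall\varepsilon\in\{-1,1\}^3.$$
Take $U$, $W$ and $\xi$ independent, and define
$$Y_t=\begin{cases}(1,\xi_1),&-k\le t<-U,\\ (2,\xi_2),&-U\le t\le W,\\ (3,\xi_3),&W<t\le k.\end{cases}$$
We call the first coordinate of $Y_t$ its *phase*. The nodes $-k$, $0$ and $k$ always have the phases 1, 2 and 3. At most two phases are possible at each node, so $Y$ has at most four states.

Let $y(u,w,\varepsilon)$ be the configuration obtained when $(U,W,\xi)=(u,w,\varepsilon)$. These configurations are distinct, and
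$$P\big(Y=y(u,w,\varepsilon)\big)=\frac{1+\theta\varepsilon_1\varepsilon_2\varepsilon_3}{8k^2}.\tag{3.1}$$

**Lemma 3.1.** *The indicator of the support of $Y$ is a product of functions of two adjacent variables, and $Y$ satisfies (2.2).*

*Proof.* A configuration lies in the support exactly when it has the phases $1,2,3$ at $-k,0,k$ and, for each $-k\le t<k$, either $y_{t+1}=y_t$ or the phase increases by one. This proves the first claim.

Fix two nodes $i,j$, and values $y_i,y_j$ which occur together. By the first claim, the indicator of the support is then a function of one side times a function of the other. In view of (3.1), it remains to show that $\varepsilon_1\varepsilon_2\varepsilon_3$ can be read from a single side.

Call a phase *hidden* if neither $y_i$ nor $y_j$ has that phase. The signs of the other phases are known. In any configuration of the support, the three phases occupy three intervals, any two of which are adjacent on the cycle. Thus the nodes with hidden phases form a connected set which avoids $i$ and $j$, and so lies in one side. This side is the same for all configurations with the given $y_i,y_j$, because each phase contains a fixed one of the nodes $-k,0,k$. All the unknown signs can therefore be read from that side. $\square$

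When the change points are close together, a short arc sees all three signs. We shall combine different positions of the change points so that what the short arcs see cancels. For $0\le u,w\le k-1$, put
$$m(u,w)=\begin{cases}1,&u+w=k-1,\\ -1,&u+w=k,\\ 0,&\text{otherwise.}\end{cases}$$
Then
$$\sum_{u,w}m(u,w)=1,\qquad\sum_wm(u,w)=0\quad\forall u\ge1,\qquad\sum_um(u,w)=0\quad\forall w\ge1.\tag{3.2}$$

**Lemma 3.2.** *If $J$ consists of $k+1$ cyclically consecutive nodes, then, for every real function $\psi$,*
$$\sum_{u,w,\varepsilon}m(u,w)\,\varepsilon_1\varepsilon_2\varepsilon_3\,\psi\big(y(u,w,\varepsilon)_J\big)=0.$$

*Proof.* We consider only pairs $(u,w)$ with $m(u,w)\ne0$. For these, $u+w\le k$, and phase 2 occupies at least $k$ nodes. If $J$ misses one of the three phases for a given pair, then summing over the sign of that phase shows that the pair contributes zero.

Suppose first that $J$ is a subinterval of $\{-k,\dots,k\}$. To meet both phase 1 and phase 3, it would need at least $k+2$ nodes. Hence every pair contributes zero.

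Otherwise $J=\{-k,\dots,-a\}\cup\{b,\dots,k\}$, where $a,b\ge1$ and $a+b=k+1$. This set meets phase 2 only if $u\ge a$ or $w\ge b$. These two cases exclude each other, since $u+w\le k$.

Fix $u\ge a$. Every $w$ under consideration satisfies $w<b$, so $y(u,w,\varepsilon)_J$ does not depend on $w$. By (3.2), the terms with this $u$ cancel. In the same way, the terms with a fixed $w\ge b$ cancel. $\square$

**Theorem 3.1.** *For a cover $\mathcal I$ and an integer $q\ge4$, the following conditions are equivalent:*

(i) *Every reciprocal chain with at most $q$ states factorizes over $\mathcal I$.*

(ii) *$\mathcal I$ satisfies $M_\infty$.*

*Moreover, if (ii) fails and $0<\theta<1$, then there is a reciprocal chain with at most four states such that:*

(a) *$(1-\theta)f^\circ\le f\le(1+\theta)f^\circ$ for a probability mass function $f^\circ$ of the form (1.2);*

(b) *the restriction of $f$ to $S$ is neither a product of the form (2.3), nor a pointwise limit of such products.*

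*Proof.* By Lemma 2.2(b), (ii) implies (i). Suppose that (ii) fails. By Lemma 2.1(c), there is a least $k$ for which $M_k$ fails. Let $X$ be the stretching of the field $Y$ of Example 3.1, with this $k$. By Lemma 3.1, $X$ is a reciprocal chain with at most four states.

Let $f^\circ$ be the mass function obtained for $\theta=0$. It is uniform on a set defined by constraints on adjacent variables, so it has the form (1.2). Now (a) follows from (3.1).

Let $S_+$ and $S_-$ consist of the stretchings of those $y(u,w,\varepsilon)$ for which $m(u,w)\varepsilon_1\varepsilon_2\varepsilon_3$ equals $1$ and $-1$, respectively. Each $I\in\mathcal I$ lies within $k+1$ consecutive blocks. Lemma 3.2, applied to indicator functions, therefore shows that every configuration on $I$ is the restriction of equally many members of $S_+$ and of $S_-$. Consequently, every product $p$ of the form (2.3) satisfies
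$$\prod_{x\in S_+}p(x)=\prod_{x\in S_-}p(x),$$
and so does every pointwise limit on $S$ of such products. However, by (3.1) and (3.2),
$$\ln\frac{\prod_{x\in S_+}f(x)}{\prod_{x\in S_-}f(x)}=\sum_{u,w}m(u,w)\sum_\varepsilon\varepsilon_1\varepsilon_2\varepsilon_3\ln\frac{1+\theta\varepsilon_1\varepsilon_2\varepsilon_3}{8k^2}=4\ln\frac{1+\theta}{1-\theta}\ne0.$$
This proves (b), and shows that (i) fails. $\square$

## 4. Supports of reciprocal chains

The support of the chain in Theorem 3.1 is described by constraints on single edges. We now determine how complicated the support of a reciprocal chain can be.

**Example 4.1.** Let $k\ge1$. On the cycle $\mathbb Z_{2k+1}$, define for each node $j$ a configuration $y^j$ by
$$y^j_{j+s}=s\quad(1\le s\le k),\qquad y^j_t=0\quad\text{at all other nodes }t.$$
Let $Y$ be uniformly distributed on these $2k+1$ configurations. It has $k+1$ states. For $k=1$ it is an instance of [5, Example 5.2].

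Two distinct configurations can be written as $y^j$ and $y^{j+d}$ with $1\le d\le k$. They differ exactly at the consecutive nodes $j+1,\dots,j+d+k$. So if they agree at two nodes, they agree on one side of these nodes.

Now consider all the configurations with prescribed values at two nodes, and regard each as a pair consisting of its restrictions to the two sides. Any two of these pairs share a coordinate, which forces one coordinate to be the same in all of them. Thus one side is conditionally constant, and $Y$ satisfies (2.2).

The zero configuration is not in the support, but on any $k+1$ consecutive nodes it agrees with some $y^j$.

**Theorem 4.1.** *For a cover $\mathcal I$ and an integer $q\ge2$, the following conditions are equivalent:*

(i) *$\mathcal I$ determines the support of every reciprocal chain with at most $q$ states.*

(ii) *$\mathcal I$ satisfies $M_{q-1}$.*

*Proof.* (i) $\Rightarrow$ (ii). If $M_{q-1}$ fails, then the least $k$ for which $M_k$ fails satisfies $1\le k\le q-1$. The stretching of Example 4.1 has at most $q$ states. Its support does not contain the zero configuration, although $S_I$ contains the zero configuration on $I$ for every $I\in\mathcal I$.

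(ii) $\Rightarrow$ (i). Suppose that $z\notin S$, but $z_I\in S_I$ for all $I\in\mathcal I$. Let $\mathcal A$ be the family of all arcs $I$ with $z_I\in S_I$. It contains $\mathcal I$, so it is a cover satisfying $M_{q-1}$. It does not satisfy $M_\infty$, since otherwise $z$ could be spliced together from two members of $S$. In the rest of the proof, $g$ and $h$ refer to $\mathcal A$. Thus $h(i)<i$ for all $i$.

Since $g(i+N)=g(i)+N$, there is an integer $p$ with $g(p)>g(p-1)$. Define
$$a_0=p,\qquad a_j=h^{j-1}(p-1)\quad(1\le j\le q),\qquad b_j=g(a_j)\quad(0\le j\le q).$$
The $a_j$ are strictly decreasing. So are the $b_j$, because $b_1<b_0$ by the choice of $p$, and $b_{j+1}=h(b_j)$ for $j\ge1$. By Lemma 2.1(b),
$$b_q=g^{2q-1}(p-1)-(q-1)N\ge p.$$
It follows that $b_0=g(p)\le g(b_q)=g^2(a_q)<a_q+N$. Writing $t=b_0$, we have shown that
$$t-N<a_q<\dots<a_0=p\le b_q<\dots<b_0=t.$$

For each $0\le j\le q$, choose $x^j\in S$ which agrees with $z$ on $[a_j,b_j]$. All these configurations agree at $p$. Since $X_t$ takes at most $q$ values, two of them, say $x^j$ and $x^l$ with $j<l$, also agree at $t$.

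Splice these two, using $x^l$ on $[t-N,p]$ and $x^j$ on $[p,t]$. The result lies in $S$ and agrees with $z$ on $[a_l,b_j]$. As $z\notin S$, this set does not contain all nodes, so it is an arc of $\mathcal A$. But then $b_l=g(a_l)\ge b_j$, a contradiction. $\square$

## 5. Chains with two or three states

By Lemma 2.2 and Theorem 4.1, what remains to be studied is condition (2.4). We first reduce it to a question about three variables.

**Definition 5.1.** A triple of integers $a<b<c<a+N$ is *central* for a cover if $b\le g(a)$, $c\le g(b)$ and $a+N\le g(c)$. Three random variables have *no three-way interaction* if, on their joint support, the logarithm of their mass function is a sum of functions of two of the variables.

**Lemma 5.1.** *Let $X$ be a reciprocal chain. If $(X_a,X_b,X_c)$ has no three-way interaction for some central triple $(a,b,c)$, then (2.4) holds.*

*Proof.* Three applications of (2.2) give, on $S$,
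$$f=f_{\{a,b,c\}}\,\frac{f_{[a,b]}}{f_{\{a,b\}}}\,\frac{f_{[b,c]}}{f_{\{b,c\}}}\,\frac{f_{[c,a+N]}}{f_{\{c,a\}}}.$$
Each of $[a,b]$, $[b,c]$ and $[c,a+N]$ is contained in an arc of the cover. $\square$

We shall use the following facts twice. If $A,B,C,D$ are four variables of a reciprocal chain, in cyclic order, then
$$A\perp C\mid\{B,D\},\qquad B\perp D\mid\{A,C\}.\tag{5.1}$$
Call a value *possible* if it has positive probability. For every possible value $(x,y,z,v)$ of $(A,B,C,D)$, computing its probability in two ways gives
$$P(A=x,C=z,D=v)=\frac{P(A=x,B=y,D=v)\,P(C=z\mid B=y,D=v)}{P(B=y\mid A=x,C=z)}.\tag{5.2}$$

**Theorem 5.1.** *Every reciprocal chain with at most two states factorizes over a cover $\mathcal I$ if and only if $\mathcal I$ satisfies $M_1$.*

*Proof.* Necessity follows from Lemma 2.2(a) and Theorem 4.1. For sufficiency, Lemma 2.2(b) allows us to assume that $M_\infty$ fails. The support is determined by $\mathcal I$, by Theorem 4.1. So it is enough to find a central triple with no three-way interaction. Suppose that there is none.

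A function $L$ on $\{0,1\}^3$ is a sum of functions of two coordinates exactly when $\sum_x(-1)^{x_1+x_2+x_3}L(x)=0$. Any function on a proper subset of $\{0,1\}^3$ can be extended so as to satisfy this equation. Hence all eight values are possible for every central triple.

Fix $a$, and put $b=g(a)$ and $c=g(b)$. By Lemma 2.1, $c<a+N$ and $g(c)\ge a+N+1$. Also $b\ge a+2$, since $b=a+1$ would give $g(c)=g^2(a+1)\le a+N$. Thus both $(a,b,c)$ and $(a+1,b,c)$ are central. Put $(A,B,C,D)=(X_a,X_{a+1},X_b,X_c)$.

Suppose that some value $y$ of $B$ occurs with both values of $A$. For each $x$ there is then a $v$ such that $(x,y,v)$ is possible for $(A,B,D)$. Since all values of $(B,C,D)$ are possible, the first relation in (5.1) shows that $(x,y,z,v)$ is possible for both values of $z$. Hence $P(B=y\mid A=x,C=z)>0$ for all $x,z$.

By the second relation in (5.1), $(x,y,z,v)$ is now possible for all $x,z,v$. But then (5.2), with $y$ fixed, shows that $(A,C,D)$ has no three-way interaction, contrary to our assumption.

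It follows that $X_a$ is a function of $X_{a+1}$, for every $a$. Therefore $X_a$ is a function of $X_b$ whenever $a<b$. This contradicts the fact that a central triple takes all eight values. $\square$

For three states we again use (5.2) with a fixed $y$. Such a $y$ exists when the support is sufficiently homogeneous.

**Lemma 5.2.** *Let $A,B,C,D$ take values in $\{1,2,3\}$ and satisfy (5.1). If $(A,B,D)$, $(B,C,D)$ and $(A,C,D)$ have the same support, then $(A,C,D)$ has no three-way interaction.*

*Proof.* Let $R_v$ be the set of pairs $(x,z)$ such that $(x,z,v)$ lies in the common support. By the first relation in (5.1), $(x,y,z,v)$ is possible exactly when $(x,y),(y,z)\in R_v$. In particular, each $R_v$ is transitive. The second relation in (5.1) then gives
$$(x,y),(y,z)\in R_w\ \text{ and }\ (x,z)\in R_v\quad\Longrightarrow\quad(x,y),(y,z)\in R_v.\tag{5.3}$$

Let $u_1,u_2,u_3$ be real $3\times3$ matrices with zero row and column sums, such that $u_v$ vanishes outside $R_v$ and $u_1+u_2+u_3=0$. These arrays form the orthogonal complement of the sums of two-variable functions on the support. It therefore suffices to show that
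$$\sum_v\sum_{(x,z)\in R_v}u_v(x,z)\ln P(A=x,C=z,D=v)=0.\tag{5.4}$$

Call $y$ a *hub for $v$* if $(x,y),(y,z)\in R_v$ whenever $u_v(x,z)\ne0$. Suppose that one $y$ is a hub for all $v$. Then (5.2) applies, with this $y$, to every nonzero term in (5.4). The contributions of its three factors vanish, because the row sums, the column sums and $u_1+u_2+u_3$ are zero. So we only need to find a common hub for those $v$ with $u_v\ne0$.

For such a $v$, the support of $u_v$, viewed as a bipartite graph on rows and columns, contains a cycle of length four or six. In the latter case, every element has at least two successors and at least two predecessors in $R_v$, so transitivity gives $R_v=\{1,2,3\}^2$. In both cases,
$$R_v\supset P_v\times Q_v\quad\text{for some sets with }|P_v|=|Q_v|=2.$$

*Case 1: some $R_w$ contains both $(y,y')$ and $(y',y)$, where $y\ne y'$.* Put $K=\{y,y'\}$, so that $K^2\subset R_w$. Let $u_v\ne0$. Since $P_v$ and $Q_v$ both meet $K$, there is a pair $(a,b)\in K^2\cap R_v$. Applying (5.3) to the triple $(a,a,b)$ gives $(a,a)\in R_v$. Applying it to $(a,a',a)$, where $K=\{a,a'\}$, and using transitivity, gives $K^2\subset R_v$.

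By transitivity again, every $(x,z)\in R_v$ with $x\in K$ or $z\in K$ satisfies $(x,y),(y,z)\in R_v$. The only other pair is $(s,s)$, where $s\notin K$. If $u_v(s,s)\ne0$, then row $s$ and column $s$ of $u_v$ each have another nonzero entry, so $(s,y),(y,s)\in R_v$. Hence $y$ is a common hub.

*Case 2: every $R_w$ is antisymmetric.* Let $u_v\ne0$. Then $P_v\ne Q_v$, so $P_v=\{x,y\}$ and $Q_v=\{y,z\}$ with $x,y,z$ distinct. By antisymmetry, $R_v$ contains no pair outside $P_v\times Q_v$ except possibly $(x,x)$ and $(z,z)$. These two are alone in their column and row, respectively, so $u_v$ vanishes on them.

Thus $u_v$ is supported on $P_v\times Q_v$, and its four entries there are nonzero. It follows that $y$ is a hub for $v$, and that $(y,y)$ is the only nonzero diagonal entry of $u_v$. Since $u_1+u_2+u_3=0$, any $y$ which arises in this way does so for at least two values of $v$. There are only three values of $v$, so at most one $y$ arises. It is a common hub. $\square$

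The homogeneity comes from Ramsey's theorem, in the way idempotents are produced in automata theory; see Büchi [2]. Fix an integer $k_0\ge4$ such that every colouring of the pairs from $\{1,\dots,k_0-1\}$ with $2^{81}$ colours has a monochromatic triangle. This constant is very large, but it does not depend on $N$.

**Theorem 5.2.** *For every reciprocal chain with at most three states to factorize over a cover $\mathcal I$, it is necessary that $\mathcal I$ satisfies $M_2$, and sufficient that it satisfies $M_{k_0}$.*

*Proof.* Necessity follows from Lemma 2.2(a) and Theorem 4.1. Assume $M_k$ with $k=k_0$. This implies $M_2$, so the support is determined by $\mathcal I$. As before, we may assume that $M_\infty$ fails, and it suffices to find a central triple with no three-way interaction.

Put $s_j=h^{k-j}(0)$ for $0\le j\le k$. By Lemma 2.1,
$$s_0<s_1<\dots<s_k=0<g(s_0).$$
Let $0\le i<j\le k$ and $c=g(s_j)$. Then
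$$s_k<g(s_0)\le c\le g^2(s_0)<s_0+N.$$
Moreover, $s_j\le g(s_i)$ and $g(c)=s_{j-1}+N\ge s_i+N$. Hence $(s_i,s_j,c)$ is central, and $c$ lies outside $[s_0,s_k]$.

Let all the variables take values in $\{1,2,3\}$. For $1\le i<j\le k-1$, colour the pair $\{i,j\}$ by the support of $(X_{s_0},X_{s_i},X_{s_j},X_{s_k})$, which is a subset of $\{1,2,3\}^4$. Choose a monochromatic triangle $i<l<j$, and put
$$c=g(s_j),\qquad(A,B,C,D)=(X_{s_i},X_{s_l},X_{s_j},X_c).$$

By splicing at $s_0$ and $s_k$, a value $(x,y,v)$ is possible for $(A,B,D)$ exactly when there are $\alpha,\beta$ such that $(\alpha,x,y,\beta)$ belongs to the colour of $\{i,l\}$ and $(\alpha,\beta,v)$ is possible for $(X_{s_0},X_{s_k},X_c)$. The same description applies to $(B,C,D)$ and $(A,C,D)$, with the colours of $\{l,j\}$ and $\{i,j\}$. The three supports therefore coincide. By Lemma 5.2, the central triple $(s_i,s_j,c)$ has no three-way interaction. $\square$

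## 6. The interaction range

For $1\le r\le N-2$, let $\mathcal I_r$ be the cover consisting of all arcs of length $r$. Factorization over $\mathcal I_1$ is (1.2).

**Definition 6.1.** The *interaction range* $\rho(N,q)$ is the least $r$ such that every reciprocal chain with $N$ terms and at most $q$ states factorizes over $\mathcal I_r$. The *support range* $\sigma(N,q)$ is the least $r$ such that $\mathcal I_r$ determines the support of every such chain.

**Theorem 6.1.** *For all $N\ge4$,*
$$\rho(N,2)=\Big\lfloor\frac N3\Big\rfloor+1,\qquad\rho(N,q)=\Big\lceil\frac N2\Big\rceil\quad\forall q\ge4,$$
$$\Big\lfloor\frac{2N}5\Big\rfloor+1\le\rho(N,3)\le\Big\lfloor\frac{k_0N}{2k_0+1}\Big\rfloor+1,$$
*and*
$$\sigma(N,q)=\Big\lfloor\frac{(q-1)N}{2q-1}\Big\rfloor+1\qquad\forall q\ge2.$$

*Proof.* The reach function of $\mathcal I_r$ is $g(i)=i+r$. By Lemma 2.1, $M_k$ holds exactly when $(2k+1)r>kN$, and $M_\infty$ holds exactly when $2r\ge N$. The claims now follow from Theorems 3.1, 4.1, 5.1 and 5.2. All the stated values are admissible lengths, being at most $\lceil N/2\rceil\le N-2$. $\square$

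**Remark 6.1.** For large $N$ we have $\rho(N,3)<\lceil N/2\rceil$, so the four states in Theorem 3.1 cannot be reduced to three. With four states, the zeros can always be described by arcs of length about $3N/7$, while the probabilities may require arcs of length $N/2$. We do not know whether $\rho(N,3)=\sigma(N,3)$ for all $N$. The first case left open by Theorem 6.1 is $N=7$.

**Remark 6.2.** It matters that the factors are attached to arcs. Range could instead be measured by the diameter of an arbitrary set of nodes, as in [4]. The formula in the proof of Lemma 5.1, with three nearly equally spaced nodes, then gives diameter at most $\lceil N/3\rceil$ for any number of states. Its first factor, however, involves three nodes spread around the whole cycle.

**Remark 6.3.** (Local reciprocal chains.) Following [5, Remark 5.1], $X$ is a *local reciprocal chain* if (1.1) is required only for $j=k-1$ and $l=k+1$. For such chains with at most $q$ states, where $q\ge4$, the interaction range is exactly $N-2$.

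This length suffices, since $f$ is the product of $f_{[2,N]}$ and the conditional mass function of $X_1$ given $(X_0,X_2)$.

To see that it is needed, let $\xi_0,\dots,\xi_{n+1}$ be signs with mass function $2^{-n-2}(1+\theta\varepsilon_0\cdots\varepsilon_{n+1})$, where $0<\theta<1$, and put $X_t=(\xi_t,\xi_{t+1})$. Each interior variable is determined by its neighbours, so $X$ is a local reciprocal chain. An arc of length at most $N-3$ omits two adjacent nodes of the cycle, and hence one of the signs. Any sum of functions of such arcs is therefore orthogonal to $\varepsilon_0\cdots\varepsilon_{n+1}$ on $\{-1,1\}^{n+2}$, whereas $\ln f$ is not.
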